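# Almost Every Feinberg–Zee Matrix Is Determined by Its Spectrum, up to Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Feinberg–Zee matrix has ones just above the diagonal, a word of independent random signs just below it, and zeros elsewhere. We prove that, with probability tending to one as the size $n$ grows, no word other than the reversed word has the same characteristic polynomial. Likewise, with probability tending to one, the spectral curves of a periodically repeated random word determine it among words of the same length, up to rotation and reversal. The signs may have any fixed nondegenerate bias. It follows that there are $(1+o(1))2^{n-2}$ distinct characteristic polynomials and $(1+o(1))2^n/2n$ distinct spectra of period $n$. Within a set of words of probability tending to one, the eigenvalues in a shrinking neighborhood of $z=2$ already suffice.

## I. Words and Their Spectra

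Feinberg and Zee [1] introduced the hopping equation
$$\psi_{j+1}+r_{j-1}\psi_{j-1}=z\psi_j \tag{1}$$
with independent signs $r_j=\pm1$. We let $+1$ have a fixed probability $p\in(0,1)$. The original model has $p=1/2$.

An *open word* $r=(r_1,\dots,r_{n-1})$, with the boundary conditions $\psi_0=\psi_{n+1}=0$, defines
$$H_r=\begin{pmatrix}0&1&&\\ r_1&0&\ddots&\\ &\ddots&\ddots&1\\ &&r_{n-1}&0\end{pmatrix},\qquad \Delta_r(z)=\det(z-H_r).$$

A *cyclic word* $r=(r_1,\dots,r_n)$ is repeated periodically. For it we put
$$\Delta_r(z)=\operatorname{tr}(T_n\cdots T_1),\qquad T_j=\begin{pmatrix}z&-r_j\\1&0\end{pmatrix}.$$
The spectrum of the periodic operator consists of the curves on which $\Delta_r(z)\in(\prod r_j)^{1/2}[-2,2]$. In the cyclic case $H_r$ will denote the $n\times n$ matrix obtained from (1) by imposing $\psi_{j+n}=\mu\psi_j$, where $\mu^2=-\prod r_j$. Its eigenvalues are the zeros of $\Delta_r$.

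Holz, Orland and Zee [2] proposed to understand the random spectrum through this passage from words to curves. They counted the curves by counting words, and worked out for short words the cyclic invariants on which the curves depend. Later work showed that the spectrum contains the unit disk [3], that the periodic curves are dense in that disk [4], and that eigenvalues of open words approximate every periodic curve [5]. These results concern the union over all words. Here we ask how much of an individual word its spectrum retains.

Call two open words *equivalent* if they agree up to reversal, and two cyclic words equivalent if they agree up to rotation and reversal. Equivalent words have the same $\Delta_r$ [6]. The converse is false: the open words $+--+$ and $-++-$ both give $z^5-z$. We show that such coincidences are rare.

**Theorem 1.** *Fix $0<p<1$, and let $r$ be a random open or cyclic word. With probability $1-O((\ln n)^{-10})$, every word $r'$ of the same kind and length with $\Delta_{r'}=\Delta_r$ is equivalent to $r$.*

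The word $r'$ is arbitrary here. We deduce the theorem from a statement in which both words are typical, but only the tip of the spectrum is used.

**Theorem 2.** *Fix $0<p<1$. For each kind of word there are a constant $C$ and sets $\mathcal G_n$, closed under equivalence and of probability $1-O((\ln n)^{-10})$, with the following property for large $n$. If $r,r'\in\mathcal G_n$ and every zero of $\Delta_r$ in the disk $|z-2|\le C(\ln\ln n)^{-2}$ is a zero of $\Delta_{r'}$, then $r$ and $r'$ are equivalent.*

Classical inverse theory recovers a Jacobi matrix from two spectra, or from one spectrum and half of the entries [7,8]. Our $\Delta_r$ has only about $n/2$ free coefficients, so the discreteness of the letters is essential. Theorem 1 is a tridiagonal counterpart of the conjectures that almost all graphs [9] and almost all symmetric sign matrices [10] are determined by their spectra. For trees the opposite holds [11]. Irreducibility of random tridiagonal characteristic polynomials has been studied in [12]. We know of no earlier result on spectral determination in the present ensemble.

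The proof draws on three known ideas:

- Long strings of plus signs produce eigenvalues near $2$, as in the Lifshitz analysis of [13].
- Two adjacent strings can produce nonreal eigenvalues [14].
- Distant parts of a random chain are rarely resonant at the same energy [15,16].

We show that one nonreal eigenvalue fixes about $(\ln n)^{1.8}$ consecutive letters. Eigenvalues localized in the known part of the word then force each further letter.

## II. Runs and Continued Fractions

Constants $C$ depend only on $p$, and $n$ is always large.

Bond $j$ joins the sites $j$ and $j+1$ and carries the letter $r_j$. A *joint* is a bond with $r_j=-1$. In an open word we put $r_0=r_n=-1$, so that both ends are joints. A *run* is the set of sites between two consecutive joints, and its length is the number of these sites.

To each bond attach the vector
$$V_j=(s_j,d_j)=(\psi_j+\psi_{j+1},\ \psi_j-\psi_{j+1}).$$
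For a solution of (1) with $z$ near $2$, one step changes $\|V_j\|$ by a factor of at most $3$. For two solutions, the Wronskian $|\det(V_j,V'_j)|$ does not depend on $j$.

Write $z=2\cos\vartheta$ and $\tau=\tan(\vartheta/2)$. If $r_{j-1}=1$, equation (1) reads $V_{j-1}=RV_j$, where
$$R^m=\begin{pmatrix}\cos m\vartheta&\tau^{-1}\sin m\vartheta\\-\tau\sin m\vartheta&\cos m\vartheta\end{pmatrix}.$$
If $r_{j-1}=-1$, the two components are then also exchanged and negated. The vectors at the two joints of a run of length $m$ therefore satisfy
$$V_{\rm left}=-M_mV_{\rm right},\qquad M_m=\begin{pmatrix}-\tau\sin m\vartheta&\cos m\vartheta\\ \cos m\vartheta&\tau^{-1}\sin m\vartheta\end{pmatrix}. \tag{2}$$
The matrix $M_m$ is symmetric, with determinant $-1$.

At a joint define the ratios $X=s/d$ and $Y=-d/s$. The boundary conditions of an open word are $Y=1$ on the left and $X=1$ on the right. Put
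$$q_m(X)=X\cos m\vartheta+\tau^{-1}\sin m\vartheta,\qquad F_m(X)=\frac{\cos m\vartheta-\tau X\sin m\vartheta}{q_m(X)}.$$
Then (2) gives
$$\begin{aligned}X_{\rm left}&=F_m(X_{\rm right}),& |d_{\rm left}|&=|q_m(X_{\rm right})|\,|d_{\rm right}|,\\ Y_{\rm right}&=F_m(Y_{\rm left}),& |s_{\rm right}|&=|q_m(Y_{\rm left})|\,|s_{\rm left}|,\end{aligned} \tag{3}$$
and
$$F_m(X)-F_m(X')=-\frac{X-X'}{q_m(X)\,q_m(X')}. \tag{4}$$
Given consecutive runs $m_1,\dots,m_h$, a solution with ratio $Y$ on their left and ratio $X$ on their right exists exactly when
$$(Y,1)\,M_{m_1}\cdots M_{m_h}\,(X,1)^T=0. \tag{5}$$

We magnify the neighborhood of $z=2$ by writing
$$\vartheta=\frac{\pi}{\Lambda+w},\qquad |w|\le5, \tag{6}$$
with $\Lambda$ a large integer. Only lengths $m\le30\Lambda$ will occur. For these, $|\cos m\vartheta|$ and $|\sin m\vartheta|$ are at most $1+o(1)$, and $\|R^m\|\le C\Lambda$. With $E(e)=\begin{pmatrix}0&1\\1&e\end{pmatrix}$ we have
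$$M_m=E(2m)+O(m^3/\Lambda^2), \tag{7}$$
$$M_{h\Lambda+u}=(-1)^hE(2u-2hw)+o(1)\quad\text{for fixed integers }h,u, \tag{8}$$
$$|\tau^{-1}\sin m\vartheta|\ge\operatorname{dist}\big(m,(\Lambda+w)\mathbb Z\big). \tag{9}$$
The last bound follows from $|\sin\zeta|\ge(2/\pi)\operatorname{dist}(\zeta,\pi\mathbb Z)$.

Call an integer $1\le m\le30\Lambda$ *nonresonant* if its distance from $\{\Lambda,2\Lambda,\dots\}$ exceeds $200$. Let
$$\mathcal D=\{|X|\le2,\ \operatorname{Re}X\ge-3/4\},\qquad \mathcal D_0=\{|X|\le0.9,\ \operatorname{Re}X\ge-0.1\}.$$

**Lemma 1.** *For large $\Lambda$ the following hold.*

(a) *If $m$ is nonresonant and $X\in\mathcal D$, then $F_m(X)\in\mathcal D_0$ and $|q_m(X)|\ge1.2$.*

(b) *At each joint, a nonzero solution has $X\in\mathcal D$ or $Y\in\mathcal D$.*

(c) *If $|m-m'|$ is nonresonant and $X,X'\in\mathcal D_0\cup\{1\}$, then*
$$\big|\det\big(M_m(X,1)^T,\ M_{m'}(X',1)^T\big)\big|\ge1/2.$$

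*Proof.* (a) For $m\le200$, use (7) and $\operatorname{Re}(2m+X)\ge5/4$. For larger nonresonant $m$, the right side of (9) is at least $45$.

(b) We have $Y=-1/X$. If $|X|>2$, then $|Y|<1/2$. If $\operatorname{Re}X<-3/4$, then $Y$ lies in the disk with diameter $[0,4/3]$.

(c) Up to sign the determinant is
$$(X-X')\cos(m-m')\vartheta+(1+\tau^2XX')\,\tau^{-1}\sin(m-m')\vartheta.$$
For $|m-m'|\le200$ this is $X-X'+2(m-m')+o(1)$, and $|\operatorname{Re}(X-X')|\le1.1$. Otherwise use (9). ∎

So along nonresonant runs, a solution with $X\in\mathcal D$ grows toward the left by a factor of at least $1.2$ per run, up to an overall constant. A solution with $Y\in\mathcal D$ grows in the same way toward the right.

An *$\eta$-quasimode* at $z$ is a vector $\psi\ne0$ with $\|(H_r-z)\psi\|_\infty\le\eta\|\psi\|_\infty$. Since $H_r$ is not normal, a quasimode need not signal a nearby eigenvalue. We shall use the following consequence of the maximum principle for the resolvent:

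> (MP) If there is no $\eta$-quasimode on the boundary of a Jordan domain in the $w$-plane, but there is one at an interior point, then the domain contains an eigenvalue.

## III. Typical Words

Let $\lg$ denote the logarithm to base $1/p$. We need three definitions.

First, the Appendix fixes small constants $a,\delta\in(0,1)$. Put $\ell=\lceil4a^{-1}\ln n\rceil$. A bond $c$ is *singular at $z$* if (1) has a nonzero solution on the window $[c-\ell,c+\ell]$ with
$$\|V_{c-\ell}\|^2+\|V_{c+\ell}\|^2\le e^{2a\ell}\|V_c\|^2. \tag{10}$$
If the window reaches an end of an open word, we impose the boundary condition there and omit the corresponding term.

Second, for a large integer $k$ put $t=\lceil k^{0.6}\rceil$. An interval of bonds, truncated at the ends of an open word if necessary, is *$k$-regular* if:

1. It contains no string of $20\lg k$ plus signs.
2. No subinterval of length $2t$ contains $400$ disjoint strings of $0.65\lg k$ plus signs.
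3. For every integer $\Lambda\in[0.7\lg k,\,0.8\lg k]$, every subinterval of length $k^{0.9}$ contains a run of length $\Lambda$ together with its $t$ neighboring runs on each side, all of these neighbors being shorter than $\Lambda-200$.

Third, let $L$ be the largest integer with $np^{2L}\ge L^2$. Both $L$ and $\ell$ are of order $\ln n$. A run is *long* if its length is at least $0.9L$. A *marker* is a pair of adjacent runs, each of length exactly $L$.

We call a word *typical* if it and its reversal have these properties:

- **(T1)** For every real $x\in[2-\delta,2]$, any two bonds singular at $x$ are within distance $2\ell$. For cyclic words the distance is taken modulo $n$.
- **(T2)** The long runs meeting any interval of $L^3$ bonds have total length at most $2.5L$. No long run is within $L^3$ of an end.
- **(T3)** Some four consecutive runs have lengths $1,L,L,2$.
- **(T4)** No marker is within $2\sqrt n$ of an end. For every marker and every $k\in[L^{1.8},\sqrt n]$, the $2k$ bonds on each side of it form a $k$-regular interval. The whole word is $\lfloor\sqrt n\rfloor$-regular.

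Let $\mathcal G_n$ be the set of typical words. The Appendix shows that
$$\mathbb P(\mathcal G_n)=1-O((\ln n)^{-10}). \tag{11}$$
The rest of the proof of Theorem 2 is deterministic. We begin with the localization implied by (T1).

**Lemma 2.** *Let $r$ be typical, let $c$ be singular at $x\in[2-\delta,2]$, and let $|z-x|\le e^{-4\ell}$. An $e^{-10\ell}$-quasimode at $z$ with $\max_j\|V_j\|=1$ satisfies*
$$\|V_c\|\ge\tfrac12\,3^{-2\ell}. \tag{12}$$
*If it is an eigenvector, then also*
$$\|V_{c\pm j}\|\le e^{-a\ell/2}\|V_{c\pm(j-\ell)}\|\qquad(2\ell<j\le2\sqrt n), \tag{13}$$
*whenever the bond $c\pm j$ exists.*

*Proof.* By (T1), a bond $j$ farther than $2\ell$ from $c$ is not singular at $x$. Replacing $x$ by $z$ changes a product of $\ell$ transfer matrices by $O(\ell3^\ell e^{-4\ell})$. It changes the unit vector selected by a boundary condition by $O(\ell9^\ell e^{-4\ell})=o(3^{-\ell})$. Hence every solution at $z$ satisfies
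$$\max(\|V_{j-\ell}\|,\|V_{j+\ell}\|)\ge e^{a\ell/2}\|V_j\|, \tag{14}$$
with the same convention at an end as in (10).

On a window of $2\ell$ bonds, the quasimode differs from such a solution by $O(9^\ell e^{-10\ell})$. By (14), its maximum is attained within $2\ell$ of $c$. This gives (12).

For an eigenvector, suppose that (13) fails at some bond. Then (14) forces growth by $e^{a\ell/2}$ in the next step away from $c$. Applying (14) repeatedly, this growth continues. In an open word it contradicts (14) near the end, where the outer term is absent. In a cyclic word it continues for $n/2$ bonds. Starting from a size of at least $3^{-3\sqrt n}$, it then exceeds $1$. ∎

## IV. One Complex Eigenvalue and the First Letters

In this section $\Lambda=L$. For real $A,B$, the equation
$$(A-2w)(B-2w)=-1 \tag{15}$$
has a root in the upper half plane exactly when $|A-B|<2$. That root is
$$2w=\frac{A+B}{2}+i\sqrt{1-\frac{(A-B)^2}{4}}, \tag{16}$$
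and it determines the unordered pair $\{A,B\}$. This is why one nonreal eigenvalue can carry separate information about the two sides of a marker.

Let $U$ be the image under (16) of the rectangle $A\in[0.35,0.55]$, $B\in[-0.05,0.3]$. It is a closed Jordan domain on which $|w|<1$ and $\operatorname{Im}w>0.4$.

**Lemma 3.** *Take typical words with $n\to\infty$, parameters $w_n\to w\in U$, and $L^{-10}$-quasimodes at $w_n$. Normalize them so that the largest $\|V_j\|$ at a joint is $1$. Then $w$ is interior to $U$.*

*Along a subsequence there is a marker at whose outer joints $\|V\|$ is bounded below, and whose left ratio $Y$ and right ratio $X$ converge. One limit lies in $[2/5,1/2]$ and the other in $[0,1/4]$. They form the pair determined by $w$.*

*Proof.* By (T2), all runs have length at most $2.5L$. Hence $\|\psi\|_\infty\le CL$, and (2) holds with error $o(1)$.

Number the runs starting from a joint where $\|V\|=1$. Pass to a subsequence along which, for each fixed index, the vector at that joint converges and the run of that index, if present, has one of three types:

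- Its length $m$ is constant. The limit matrix is $E(2m)$.
- Its length is $hL+u$ with constant $h\ge1$ and $u$. By (8), the limit matrix is $\pm E(e)$ with $e=2u-2hw$. Thus $\operatorname{Im}e<-0.8$.
- The distance of its length from $L\mathbb Z$ tends to infinity.

For the third type, (2), (9) and boundedness give $d\to0$ at the right joint, and then $s\to0$ at the left joint.

Keep the maximal stretch around the central joint that contains no run of the third type. The limit solution on it is bounded and nowhere zero. By (T2), the stretch contains at most two runs of the second type.

On the right, the stretch ends with $X=0$, ends with $X=1$, or continues forever. In the last case, beyond the runs of the second type, the bounded solution has zero Wronskian with the decaying one. Its ratio is therefore the continued fraction $1/(2m_1+1/(2m_2+\cdots))$. In every case $X\in[0,1]$ to the right of all runs of the second type. Similarly $Y\in[0,1]$ to their left.

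We now apply (5). With no run of the second type, it reads $XY+1=0$. With one, it reads $X+Y+e=0$. Both are impossible.

So there are two such runs, with entries $e,e'$. Let $N=\begin{pmatrix}\alpha&\beta\\\gamma&\kappa\end{pmatrix}$ be the product of the real matrices $E(2m)$ between them. Then (5) becomes
$$(Y+e+\beta/\kappa)(X+e'+\gamma/\kappa)=-\det N/\kappa^2.$$
The left side has modulus greater than $0.64$. If any run intervenes, then $\kappa\ge2$, which is impossible. So the two runs are adjacent. By (T2) their lengths are $L+u$ and $L+u'$, and (15) holds for the pair $\{2u+Y,\,2u'+X\}$.

By (T2) the stretch does not reach an end of the word. Hence each of $X,Y$ is either zero or of the form $1/(2m+X^*)$ with $0\le X^*\le1/2$. Both therefore lie in $[0,1/4]\cup[2/5,1/2]$. Since $w\in U$, it follows that $u=u'=0$ and that the pair lies in the interior of the rectangle. ∎

**Lemma 4.** *For large $n$, every typical word has an eigenvalue with $w\in U$. If two typical words share such an eigenvalue, then each has a marker with the following property: reading outward from a suitable side of each marker, the first $\lceil L^{1.8}\rceil$ run lengths agree.*

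*Proof.* For each assertion it suffices to show that any sequence with $n\to\infty$ has a subsequence along which it holds.

*Existence.* By Lemma 3, there is no $L^{-10}$-quasimode on $\partial U$ for large $n$. Take the marker given by (T3). Let $m_1=2,m_2,\dots,m_L$ be the runs on its right. They are not long, by (T2), and so they are nonresonant. Put
$$\hat X(w)=F_{m_1}\circ\cdots\circ F_{m_L}(0),$$
and define $\hat Y(w)$ in the same way on the left.

By (4) and Lemma 1, these maps are uniform contractions of $\mathcal D$. Along a subsequence, each map of fixed index tends to $1/(2m+X)$ or to zero. Thus $\hat X$ and $\hat Y$ tend uniformly to constants $X\in[0,1/4]$ and $Y\in[2/5,1/2]$, and
$$(\hat Y,1)M_L^2(\hat X,1)^T\longrightarrow1+(Y-2w)(X-2w).$$
By Hurwitz's theorem the left side vanishes at an interior point of $U$. The corresponding solution decays on both sides of the marker. Cutting it off after $L$ runs gives a $C(1.2)^{-L}$-quasimode. Now (MP) supplies an eigenvalue.

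*Agreement.* Apply Lemma 3 to the eigenvectors of the two words at the shared eigenvalue. Their limiting pairs coincide. By (3), the recursions on the two sides of a marker are identical. We may therefore name the sides so that the outer ratios satisfy $X-X'\to0$ and $Y-Y'\to0$.

Write $M_L^2=\begin{pmatrix}\alpha&\beta\\\beta&\kappa\end{pmatrix}$, so that $\alpha\to1$ and $\beta\to-2w$. Both pairs satisfy $\alpha XY+\beta(X+Y)+\kappa=0$ exactly. Subtracting gives
$$Y-Y'=\rho\,(X-X'),\qquad\rho=-\frac{\alpha Y'+\beta}{\alpha X+\beta}. \tag{17}$$
Let $u$ be the limit of $(Y-X)/2$, so that $0<|u|<1$. By (16),
$$\rho\to\big(u-i\sqrt{1-u^2}\big)^2.$$
This limit has modulus one and is not real. We show that an early disagreement would make it real.

By (T4) with $k=L^3$, the first $L^2$ runs on each side of each marker have length at most $C\ln L$. Let $X_j$ be the ratio at the $j$th joint outward, with $X_0=X$.

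We have $X_j\in\mathcal D$ for $j\le2L^{1.9}$. Otherwise Lemma 1 would make the solution grow outward by $1.2^{L^2/2}$, starting from a size of at least $\exp(-CL^{1.9}\ln L)$. This contradicts the normalization.

Put $\varepsilon=(\ln L)^3/L^2$. By (7),
$$|\operatorname{Im}X_{j-1}|\le0.64\,|\operatorname{Im}X_j|+C\varepsilon.$$
So $\operatorname{Im}X_j=O(\varepsilon)$ for $j\le L^{1.9}+2$, and each corresponding factor $q_{m_j}(X_j)$ has argument $O(\varepsilon)$. The same holds for the other three sequences of ratios.

If the first $h$ run lengths on the $X$ side agree, (4) gives
$$X-X'=\pm\frac{X_h-X'_h}{\prod_{j=1}^h q_{m_j}(X_j)\,q_{m_j}(X'_j)}. \tag{18}$$
Suppose that $h\le L^{1.9}$ and that the next lengths differ. Lemma 1(c) gives $|X_h-X'_h|\ge1/(C\ln^2L)$. Since $L^{1.9}\varepsilon\to0$, we obtain
$$\arg(X-X')=o(1)\pmod\pi,\qquad |X-X'|\ge(C\ln L)^{-2h-2}. \tag{19}$$
If instead at least $L^{1.9}$ lengths agree, (18) gives $|X-X'|\le C(1.2)^{-2L^{1.9}}$. The same alternatives hold on the $Y$ side.

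Now suppose that the $X$ sides first differ after $h<L^{1.8}$ runs. By (17) and (19), $|Y-Y'|\ge\exp(-CL^{1.8}\ln L)$. So the $Y$ sides differ within $L^{1.9}$ runs. Both differences in (17) then have argument $o(1)$ modulo $\pi$, which contradicts the limit of $\rho$. ∎

## V. Reading the Next Run

We now show that an agreement between two words cannot stop. The eigenvalues used in Lemmas 4 and 5 have the form (6) with $\Lambda\ge\lg L$. They therefore lie in the disk of Theorem 2, for a suitable $C$.

**Lemma 5.** *Let $r,r'$ satisfy the hypotheses of Theorem 2, and let $L^{1.8}\le k\le\sqrt n$. Suppose that, after a shift, they agree on the bonds $[b-k,b]$, where $b$ is a joint. Suppose also that $[b-k,b+k]$ is $k$-regular in both words. Then either both words end at $b$, or both continue with runs of the same length.*

*Proof.* Suppose not. Recall that $t=\lceil k^{0.6}\rceil$. Since $\ell\le CL\le Ck^{5/9}$, we have
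$$\ell=o(t/\lg k). \tag{20}$$

*Step 1: the choice of $\Lambda$.* List the lengths of the runs that meet the first $t$ sites after $b$, in either word. If both words continue, with first runs $m\ne m'$, add $|m-m'|$ to the list.

For $\Lambda\in[0.7\lg k,0.8\lg k]$, regularity shows that every listed number is at most $30\Lambda$. Those below $0.66\lg k$ are automatically nonresonant. There are boundedly many others, and each fails to be nonresonant for only boundedly many $\Lambda$. The number of available integers $\Lambda$ tends to infinity. We can therefore fix one for which the whole list is nonresonant.

By regularity, $[b-k^{0.9},b]$ contains a run of length $\Lambda$ together with $t$ nonresonant runs on each side. All of these belong to both words. Let $c$ be the left joint of the central run.

*Step 2: an eigenvalue belonging to this run.* Define $\hat X(w)$ and $\hat Y(w)$ by composing the maps $F_m$ of the $t$ runs on the right and on the left, starting from $0$. They are holomorphic for $|w|\le5$, take values in $\mathcal D_0$, and are real for real $w$. By (8),
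$$f(w):=(\hat Y,1)M_\Lambda(\hat X,1)^T=2w-\hat X-\hat Y+o(1).$$
By Rouché's theorem, $f$ has exactly one zero $w_0$ in this disk. It is real and satisfies $|w_0|\le1$. The minimum principle for $f(w)/(w-w_0)$ gives
$$|f(w)|\ge|w-w_0|. \tag{21}$$

Let $V^+$ be the solution equal to $(\hat X,1)$ at the right joint of the central run. Let $V^-$ be the solution equal to $(1,-\hat Y)$ at $c$. Their Wronskian is $|f(w)|$. Each is bounded by $C\Lambda$ from $c$ to the last of the $t$ runs on its own side. At the outer joint of that run it is at most $C(1.2)^{-t}$.

At $x_0=z(w_0)$ the two solutions are proportional. Hence $c$ is singular at $x_0$, in both words. Cutting off this solution gives, by (20), an $e^{-10\ell}$-quasimode of $H_r$.

Suppose that $H_r$ also had an $e^{-10\ell}$-quasimode on the circle $|w-w_0|=e^{-4\ell}$, normalized by $\max\|V_j\|=1$. Its Wronskian with $V^\pm$ changes by at most $C\Lambda e^{-10\ell}$ per site. Evaluating at the two outer joints, we find
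$$|\det(V_c,V^\pm_c)|\le C(1.2)^{-t}+Cn\Lambda e^{-10\ell}\le e^{-9\ell}.$$
Expanding $V_c$ in the basis $V^\pm_c$ gives $|f(w)|\,\|V_c\|\le C\Lambda e^{-9\ell}$. But $|z-x_0|\le|w-w_0|$, so (12) and (21) bound the left side below by $\frac12e^{-4\ell}3^{-2\ell}$. This is a contradiction.

By (MP), $H_r$ has an eigenvalue $z$ with $|z-x_0|\le e^{-4\ell}$. By hypothesis, $z$ is also an eigenvalue of $H_{r'}$. Let $V,V'$ be the two eigenvectors, each normalized to have maximum $1$. Since $c$ is singular in both words, Lemma 2 applies to both.

*Step 3: comparison of the eigenvectors.* They solve the same equation on $[b-k,b]$, so their Wronskian is constant there. Evaluating it at $b-k$ with (13) gives
$$|\det(V_b,V'_b)|\le e^{-ak/2}. \tag{22}$$

For a lower bound, consider a word that continues past $b$. We claim that its ratio $X$ at the next joint lies in $\mathcal D_0\cup\{1\}$. If the word ends within the runs listed in Step 1, this follows from $X=1$ at the end and Lemma 1(a).

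Otherwise at least $t/(30\Lambda)$ nonresonant runs follow $b$. If $X\notin\mathcal D$ at the second joint after $b$, Lemma 1 makes the solution grow to the right by at least $C^{-1}1.2^{t/(30\Lambda)}$. But (13) limits any growth in this range to $3^\ell$, contradicting (20). So $X\in\mathcal D$ at the second joint, and the claim follows.

If both words continue, Lemma 1(c) now gives $|\det(V_b,V'_b)|\ge\frac12|d|\,|d'|$, with $d,d'$ taken at their next joints. If only one continues, its ratio at $b$ lies in $\mathcal D_0$, while the other ratio equals $1$. Then $|\det(V_b,V'_b)|\ge0.1\,|d_b|\,|d'_b|$.

All these joints are within $k^{0.9}+30\Lambda$ of $c$. By (12), in either case
$$|\det(V_b,V'_b)|\ge3^{-5k^{0.9}}.$$
This contradicts (22). ∎

*Proof of Theorem 2.* By Lemma 4, after reversing either word if necessary and shifting, the two words agree on at least $L^{1.8}$ complete runs to the right of a marker.

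Apply Lemma 5 repeatedly, taking for $k$ the distance from the marker to the current joint. Once this distance exceeds $\sqrt n$, take $k=\lfloor\sqrt n\rfloor$ instead. Property (T4) supplies the regularity needed at every step.

Cyclic words then agree over a full period. Open words agree up to a common right end, which by (T4) is at least $2\sqrt n$ bonds away. Reverse both words and apply Lemma 5 with $k=\lfloor\sqrt n\rfloor$ to reach the other end. ∎

## VI. Counting Spectra

It remains to allow competitors that are not typical. There are too few of them to spoil many typical words.

*Proof of Theorem 1.* Let $\mathcal B$ be the set of typical words that share their polynomial with an inequivalent word. For each equivalence class in $\mathcal B$, choose one such competing class. By Theorem 2, the competing class lies outside $\mathcal G_n$. Different classes in $\mathcal B$ have different polynomials, so they receive different competitors.

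The coefficient of $z^{n-2}$ in $\Delta_r$ is $-\sum r_j$. Two words with the same polynomial therefore have the same probability.

A competing class is at least as large as the original class unless its words have a nontrivial symmetry. Such words have total probability $O(n\max(p,1-p)^{n/2})$, and no class has more than $2n$ members. Hence
$$\mathbb P(\mathcal B)\le\mathbb P(\mathcal G_n^c)+O\big(n^2\max(p,1-p)^{n/2}\big).$$
Together with (11), this proves the theorem. ∎

Taking $p=1/2$ and counting classes shows that the $n\times n$ matrices of open words have
$$(1+o(1))\,2^{n-2}$$
distinct characteristic polynomials.

For cyclic words of a given length $n$, the spectral curves determine $\Delta_r$. Indeed, let $\lambda(z)$ be the eigenvalue of $T_n\cdots T_1$ of larger modulus. Then $n^{-1}\ln|\lambda|$ is the Green function of the exterior of the curves. This determines $\lambda=z^n+\cdots$ near infinity, and $\Delta_r=\lambda\pm\lambda^{-1}$ is its polynomial part. Thus almost every cyclic word is determined, up to equivalence and among words of its length, by its curves. The number of distinct spectra of period $n$ is
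$$(1+o(1))\,\frac{2^n}{2n}.$$

There is also a consequence for knots. We identify a knot with its mirror image and use the following classical facts [17]. A two-bridge knot of genus $g$ corresponds to a sequence of nonzero integers $\sigma_1,\dots,\sigma_{2g}$, unique up to reversal and an overall sign. It has a Seifert matrix with diagonal $(\sigma_j)$, ones just above the diagonal, and zeros elsewhere. It is fibered exactly when all $\sigma_j=\pm1$, or equivalently when its Alexander polynomial is monic.

In the fibered case, expanding the determinant shows that the Conway polynomial is $\pm\Delta_r$ for the open word $r_j=-\sigma_j\sigma_{j+1}$. So as $g\to\infty$, almost every fibered two-bridge knot of genus $g$ is determined among two-bridge knots by its Alexander polynomial.

## VII. Conclusion and Open Questions

For almost every long word, the passage to the spectrum loses only the direction of reading and, in the cyclic case, the starting point. In particular, the cyclic invariants that appear as coefficients in [2] are a complete set of invariants for almost all words of a given length, up to equivalence.

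The results are asymptotic, and the proof gives no useful bound at sizes accessible to computation. We do not know whether the exceptional probability is exponentially small, or whether the word can be recovered in polynomial time. We have not compared periodic words of different lengths. It would also be interesting to treat the Hermitian chain with a Bernoulli potential, where the nonreal eigenvalue of Section IV is unavailable.

## Appendix: Probability Estimates

We prove (11). Reversal preserves the distribution of the word, so it suffices to treat one orientation.

**Growth of a fixed vector.** We use Furstenberg's theorem in the following form [18]. Let $A_m$ be a product of $m$ independent, identically distributed real $2\times2$ matrices of determinant $\pm1$, taking finitely many values. Suppose these values generate an unbounded group that leaves no nonempty finite set of lines invariant. Then $m^{-1}\mathbb E\ln\|A_mv\|$ tends to a positive constant, uniformly over unit vectors $v$.

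At $z=2$, the transfer matrix for $r=1$ is a nontrivial unipotent matrix, and the one for $r=-1$ moves its fixed line. So the theorem applies to these matrices and to their inverses.

By continuity, there are $m$ and $\delta$ such that $\mathbb E\ln\|A_mv\|\ge1$ for all unit $v$ and all $x\in[2-\delta,2]$. For small fixed $\epsilon>0$, Taylor expansion gives $\mathbb E\|A_mv\|^{-\epsilon}\le e^{-\epsilon/2}$. Iteration and Markov's inequality then give, for some $a\in(0,1)$,
$$\mathbb P\big(\|A_\ell v\|\le3e^{a\ell}\big)\le Ce^{-a\ell}, \tag{23}$$
uniformly in $x$, $v$ and $\ell$, in either direction of propagation.

**Property (T1).** Fix $x$ and a bond $c$. If its window reaches an end, the letters on that side determine the direction of $V_c$. Then (23), applied on the other side, bounds the probability that $c$ is singular by $Ce^{-a\ell}$.

Otherwise let $A$ and $B$ be the independent products leading from $c$ to $c+\ell$ and to $c-\ell$. If $c$ is singular, some real unit vector $v$ satisfies $\|Av\|,\|Bv\|\le e^{a\ell}$. Suppose that $\|A\|\le\|B\|$; the other case is symmetric.

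Write $v=\alpha v_-+\beta v_+$ in the singular basis of $B$, with $v_-$ the most contracted direction. Then $|\beta|\,\|A\|\le|\beta|\,\|B\|\le e^{a\ell}$, and so $|\alpha|\,\|Av_-\|\le2e^{a\ell}$. Since $|\alpha|+|\beta|\ge1$, we get $\|Av_-\|\le3e^{a\ell}$. The vector $v_-$ is independent of $A$, so (23) again gives the bound $Ce^{-a\ell}$.

Let $S_c$ be the closed set of $x\in[2-\delta,2]$ at which $c$ is singular. Its boundary points inside this interval are zeros of $\det(A^TA+B^TB-e^{2a\ell})$, a polynomial of degree at most $4\ell$. If this polynomial vanishes identically, $S_c$ is the whole interval. Near an end, $S_c$ is defined by one polynomial inequality of degree at most $4\ell$. In every case $S_c$ has $O(\ell)$ components.

If two such sets meet, an endpoint of a component of one belongs to the other. For bonds more than $2\ell$ apart the sets are independent, so this has probability $O(\ell e^{-a\ell})$. Summing over pairs, (T1) fails with probability $O(\ell n^{-2})$.

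**Regular intervals.** Fix a starting bond. The first condition of $k$-regularity fails there with probability $O(k^{-20})$. The second fails with probability at most $(Ctk^{-0.65})^{400}=O(k^{-20})$.

For the third, note that successive run lengths are independent geometric variables. Except with probability $\exp(-k^{0.9}/C)$, an interval of $k^{0.9}$ bonds contains $k^{0.9}/C$ complete runs. Divide these into groups of $3t$. With probability at least $tk^{-0.8}/C$, a group has a run of length $\Lambda$ in its middle third and all its other runs are shorter than $\Lambda-200$. Here we used $tp^\Lambda\to0$. All groups fail with probability at most $\exp(-k^{0.1}/C)$.

Thus an interval $I$ fails to be $k$-regular with probability at most $C|I|k^{-20}$.

**Properties (T2)–(T4).** By the choice of $L$, we have $L^2\le np^{2L}\le CL^2$.

A failure of (T2) requires either at most three nearby long runs of total length above $2.5L$, or a long run near an end. This has probability at most $L^Cp^{L/2}$.

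Each of $\lfloor n/3L\rfloor-1$ disjoint blocks begins with the pattern in (T3) with probability at least $p^{2L}/C$. So (T3) fails with probability at most $e^{-L/C}$.

The bonds beside a marker are independent of the marker. The probability that some marker violates the regularity required in (T4) is therefore at most
$$CL^2\sum_{k\ge L^{1.8}}k^{-19}=O(L^{-30}).$$
A marker lies near an end with probability $O(L^2/\sqrt n)$. The whole word fails to be $\lfloor\sqrt n\rfloor$-regular with probability $O(n^{-9})$. These estimates prove (11).
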